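# A Short Proof of the Stability Condition for Dual-Buffer Anytime Control over Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Quevedo, Li and Vucetic gave a spectral condition, $\Omega<1$, for the stochastic stability of dual-buffer anytime control with finite-state Markov channels and processor availability. Their theorem assumes a Lyapunov function that contracts by a fixed factor under nominal feedback and grows by at most a fixed factor under zero input. It also assumes empty initial buffers and a finite expected initial cost. We give a short proof under the same hypotheses. Instead of cutting the trajectory into random cycles, we add up the expected cost incurred in each Markov state. These sums obey two linear inequalities, which are solved by one substitution. The same argument gives their average-cost theorem for globally Lipschitz systems driven by independent noise with bounded first moment.

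**Index Terms**—Anytime control, networked control, stochastic stability, Markov jump systems, nonnegative matrices.

## I. Introduction

A sequence-based anytime controller uses spare processor time to calculate future inputs, and stores them for slots in which no input can be calculated. The scheme was introduced in [2]. It was analyzed for Markovian processor availability in [3] and for event-triggered sensing in [4]. These analyses sample the plant at the random times when the buffer is empty.

Liu, Quevedo, Li and Vucetic [1] extended the scheme to two correlated fading channels, with buffers at both the controller and the actuator. Their main result [1, Theorem 2] guarantees stochastic stability when $\Omega=(\alpha/\rho)\lambda_{\max}(\mathbf U)<1$. Here $\rho<1$ and $\alpha$ bound the one-step growth of a Lyapunov function with and without control, and $\mathbf U$ is a matrix indexed by pairs of states in which the actuator has no command.

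A related line of work concerns Markov jump systems, where it is standard to split an expectation according to the current mode; see [5], and [6] for positive systems. Ogura and Martin [7, Theorem 3.4] used this device to characterize the mean stability of positive semi-Markov jump linear systems. Applied to the cycle gains of [1], their criterion involves the transpose of the matrix $\mathbf M$ below. The work closest in method to ours is that of Dang, Ling and Quevedo [8]. They analyzed anytime control slot by slot, for i.i.d. dropouts and processor availability, using mode-dependent Lyapunov weights. They then recovered the condition of [4] from a scalar Schur complement at the single empty-buffer state.

*Motivation.* The only proof of [1, Theorem 2] that we know is the original one. It establishes ergodicity of two Markov chains, derives the joint law of return times and return states, and bounds the cost within a cycle. It then propagates conditional expectations over pairs of states through the time-reversed stationary chain, and applies an estimate for matrix powers. A proof through [7] would still need the cycle decomposition and the return-time law. A proof through [8] would need Lyapunov weights and a matrix version of its Schur-stability lemma. All these steps can be avoided.

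*Novelty and contributions.* We keep the slotwise view of [8] and the splitting by modes of [5]–[7], but we **sum over time first**. This leaves two linear inequalities, and substituting one into the other bounds the total cost. A **factorization of $\mathbf U$** shows that the matrix produced by the substitution has spectral radius exactly $\Omega$. The only tools are the one-step Markov property, the geometric series of a matrix, and the fact that $\mathbf{AC}$ and $\mathbf{CA}$ have the same nonzero eigenvalues. The other two theorems of [1] follow as well, the noisy one under the Lipschitz assumptions of [1] and a bounded first moment of the noise. The model and the stability conditions are due to [1]; our contribution is the proof.

Section II recalls the model, and Section III proves the main theorem. Section IV treats process noise, and Section V concludes.

*Notation:* Inequalities between vectors or matrices are entrywise. We write $\lambda_{\max}(\cdot)$ for the spectral radius, $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for an all-ones column vector, and $\mathbb I\{\cdot\}$ for an indicator. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. Unboundedness is never used.

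## II. Anytime Control with Two Channels and Two Buffers

We recall the model of [1] and keep its numbering of assumptions. The plant is

$$\mathbf x(t+1)=f(\mathbf x(t),\mathbf u(t)),\qquad t=0,1,\dots \tag{1}$$

**Definition 1.** System (1) is *stochastically stable* if $\sum_{t\ge0}\mathsf E[\psi(|\mathbf x(t)|)]<\infty$ for some $\psi\in\mathcal K_\infty$.

**Assumption 1.** There are a function $V$, a feedback $\kappa$, functions $\psi_1,\psi_2\in\mathcal K_\infty$ and $\rho\in(0,1)$ such that, for every $\mathbf x$,

$$\psi_1(|\mathbf x|)\le V(\mathbf x)\le\psi_2(|\mathbf x|),\qquad V(f(\mathbf x,\kappa(\mathbf x)))\le\rho V(\mathbf x).$$

**Assumption 2.** For some $\alpha>0$ and every $\mathbf x$, we have $V(f(\mathbf x,\mathbf 0))\le\alpha V(\mathbf x)$. Moreover, $\mathsf E[\psi_2(|\mathbf x(0)|)]<\infty$.

The inequality involving $\alpha$ is written as a strict one in [1]. The weak form suffices.

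### A. Channels and Processor

The network state $\theta(t)=(B(t),B'(t),N(t))$ is a finite, time-homogeneous Markov chain. In slot $t$, the controller-actuator channel can carry $B(t)$ commands, the sensor-controller channel has quality $B'(t)$, and the processor can calculate $N(t)\le\bar N$ commands.

The variables $\gamma(t),\gamma'(t)\in\{0,1\}$ indicate successful transmission to the actuator and to the controller, respectively. The first transmission fails with probability $\bar\gamma>0$, and the second with a probability determined by $B'(t)$.

Let $\mathcal F_t$ be generated by $\mathbf x(0)$, the transmission outcomes up to time $t$, and the network states up to time $t+1$. Given $\mathcal F_t$, the pair $(\gamma(t+1),\gamma'(t+1))$ is independent of $\theta(t+2)$, and their laws depend only on $\theta(t+1)$. In particular, the network evolves independently of $\mathbf x(0)$, as is also used in [1, proof of Lemma 3].

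### B. Operation of the Buffers

If $\gamma'(t)N(t)>0$, the controller sets $\hat{\mathbf x}(t|t)=\mathbf x(t)$ and calculates, for $t\le k<t+N(t)$,

$$\hat{\mathbf u}(k|t)=\kappa(\hat{\mathbf x}(k|t)),\qquad \hat{\mathbf x}(k+1|t)=f(\hat{\mathbf x}(k|t),\hat{\mathbf u}(k|t)). \tag{2}$$

We regard the valid commands in each buffer as a list. After the transmissions of slot $t$, the controller's list has length $\lambda_c(t)\le\bar N$ and the actuator's list has length $\lambda_a(t)\le\Lambda_a$. The input $\mathbf u(t)$ is the first entry of the actuator's list, or $\mathbf 0$ if that list is empty.

In slot $t\ge1$, the actuator first deletes the command it used in slot $t-1$, if any. Then exactly one of the following rules applies.

- **R1.** If $\gamma'(t)N(t)>0$ and $\gamma(t)=1$, the first $\min\{B(t),N(t),\Lambda_a\}$ new commands replace the actuator's list. The remaining ones replace the controller's list.
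- **R2.** If $\gamma'(t)N(t)=0$ and $\lambda_a(t-1)>0$, the first $\gamma(t)\min\{B(t),\lambda_c(t-1),\Lambda_a-\lambda_a(t-1)\}$ entries of the controller's list move to the end of the actuator's list.
- **R3.** Otherwise, the controller's list is emptied and the actuator receives nothing.

## III. Stability of the Closed Loop

Following [1], we use the aggregated state

$$Z(t)=(\lambda_c(t),\lambda_a(t),\theta(t+1)). \tag{3}$$

Let $\mathcal S$ be the finite set of values that this process takes with positive probability. Let $\mathcal S_0$ consist of those with $\lambda_a=0$, and put $\mathcal S_1=\mathcal S\setminus\mathcal S_0$.

### A. Properties of the Aggregated Process

The remaining hypotheses of [1] are as follows.

**Assumption 3.** The chain $\theta$ is irreducible and aperiodic.

**Assumption 4.** We have $\lambda_c(0)=\lambda_a(0)=0$, and $\theta(0)$ is fixed.

Both $\mathbf x(t)$ and $Z(t)$ are $\mathcal F_t$-measurable. By R1–R3, $Z(t+1)$ is a function of $Z(t)$, $\gamma(t+1)$, $\gamma'(t+1)$ and $\theta(t+2)$. Hence

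$$\mathsf{Prob}[Z(t+1)=j\mid\mathcal F_t]=p_{Z(t),j} \tag{4}$$

for a stochastic matrix $\mathbf P=[p_{i,j}]$, which is called $\mathbf V$ in [1]. We partition it according to $\mathcal S_0$ and $\mathcal S_1$:

$$\mathbf P=\begin{bmatrix}\mathbf P_{00}&\mathbf P_{01}\\ \mathbf P_{10}&\mathbf P_{11}\end{bmatrix}. \tag{5}$$

Put $\sigma_i=\alpha$ for $i\in\mathcal S_0$ and $\sigma_i=\rho$ for $i\in\mathcal S_1$, and write $V_t=V(\mathbf x(t))$. The next lemma says that buffered commands are applied in the slots for which they were calculated. This is used implicitly in [1]; we verify it for completeness.

**Lemma 1.** Let Assumption 4 hold. If $\lambda_a(t)>0$, there is a slot $\tau$ with $0\le t-\tau<\bar N$ such that $\mathbf u(k)=\hat{\mathbf u}(k|\tau)$ for $\tau\le k\le t$. Consequently, under Assumptions 1 and 2, system (1) satisfies

$$V_{t+1}\le\sigma_{Z(t)}V_t\qquad\text{for all }t\ge0. \tag{6}$$

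*Proof.* Only R1 can take $\lambda_a$ from zero to a positive value. So there is a last slot $\tau\le t$ in which R1 applied, and $\lambda_a(k)>0$ for $\tau\le k\le t$.

Read the actuator's list followed by the controller's list as a single list. At time $\tau$, it is the whole sequence calculated at $\tau$. In each later slot up to $t$, it loses its first entry and possibly a final segment. Its first entry at time $k$ is therefore $\hat{\mathbf u}(k|\tau)$, and $t-\tau<N(\tau)\le\bar N$.

Comparing (1) with (2) now gives $\mathbf x(t)=\hat{\mathbf x}(t|\tau)$, so $\mathbf u(t)=\kappa(\mathbf x(t))$. If instead $\lambda_a(t)=0$, then $\mathbf u(t)=\mathbf 0$. Assumptions 1 and 2 give (6) in the respective cases. ∎

### B. The Stability Condition and Its Proof

We first state the condition of [1]. Let $\mathbf D(1)=\mathbf P_{00}$ and $\mathbf D(l)=\mathbf P_{01}\mathbf P_{11}^{l-2}\mathbf P_{10}$ for $l\ge2$. For $i,j\in\mathcal S_0$, put

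$$\tilde p_{i,j}=\sum_{l\ge1}[\mathbf D(l)]_{i,j},\qquad r_{i,j}=\frac{1}{\tilde p_{i,j}}\sum_{l\ge1}\rho^l[\mathbf D(l)]_{i,j}, \tag{7}$$

with $r_{i,j}=0$ if $\tilde p_{i,j}=0$. Let $\boldsymbol\pi$ be the stationary distribution of $\tilde{\mathbf P}=[\tilde p_{i,j}]$. Its entries are positive (see Remark 1), and the proof works equally well for any positive vector. The matrix $\mathbf U$ of [1, Lemma 5], indexed by $\mathcal S_0\times\mathcal S_0$, and the number $\Omega$ are

$$[\mathbf U]_{(i,j),(m,n)}=\mathbb I\{n=i\}\,r_{i,j}\,\frac{\pi_m\tilde p_{m,i}}{\pi_i},\qquad \Omega=\frac\alpha\rho\,\lambda_{\max}(\mathbf U). \tag{8}$$

Numbering $\mathcal S_0$ as $1,\dots,S_0$ and placing $(i,j)$ in position $(j-1)S_0+i$ gives the block form displayed in [1].

We use one elementary fact. If $\mathbf X\ge\mathbf 0$ and $\lambda_{\max}(\mathbf X)<1$, then $(\mathbf I-\mathbf X)^{-1}=\sum_{k\ge0}\mathbf X^k\ge\mathbf 0$. Multiplication by this inverse preserves inequalities, so for real row vectors $\mathbf z$ and $\mathbf a$,

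$$\mathbf z\le\mathbf a+\mathbf z\mathbf X\quad\Longrightarrow\quad\mathbf z\le\mathbf a(\mathbf I-\mathbf X)^{-1}. \tag{9}$$

This applies to $\rho\mathbf P_{11}$, whose row sums are at most $\rho<1$. Define the nonnegative matrices

$$\mathbf G=(\mathbf I-\rho\mathbf P_{11})^{-1},\qquad \mathbf M=\alpha\,(\mathbf P_{00}+\rho\,\mathbf P_{01}\mathbf G\mathbf P_{10}). \tag{10}$$

**Lemma 2.** For any positive vector $\boldsymbol\pi$ in (8), we have $\Omega=\lambda_{\max}(\mathbf M)$.

*Proof.* Expanding $\mathbf G$ gives $\mathbf M=(\alpha/\rho)\sum_{l\ge1}\rho^l\mathbf D(l)$, that is,

$$[\mathbf M]_{i,j}=\frac\alpha\rho\,\tilde p_{i,j}\,r_{i,j}. \tag{11}$$

By (8), $\mathbf U=\mathbf{AC}$, where, for $k\in\mathcal S_0$,

$$[\mathbf A]_{(i,j),k}=\mathbb I\{k=i\}\,\frac{r_{i,j}}{\pi_i},\qquad [\mathbf C]_{k,(m,n)}=\mathbb I\{n=k\}\,\pi_m\tilde p_{m,n}.$$

Only the pair $(i,j)$ contributes to $[\mathbf{CA}]_{j,i}$, which therefore equals $\tilde p_{i,j}r_{i,j}$. Thus $(\alpha/\rho)\mathbf{CA}=\mathbf M^\top$. The claim follows because $\mathbf{AC}$ and $\mathbf{CA}$ have the same nonzero eigenvalues. ∎

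**Theorem 1** ([1, Theorem 2], with an explicit bound). Let Assumptions 1–4 hold, and let $\Omega<1$. Then (1) is stochastically stable with $\psi=\psi_1$, and

$$\sum_{t\ge0}\mathsf E[V_t]\le\mathbf b\,(\mathbf I-\mathbf M)^{-1}(\mathbf 1+\alpha\mathbf P_{01}\mathbf G\mathbf 1), \tag{12}$$

where $\mathbf b$ is the row vector with entries $\mathsf E[V_0\,\mathbb I\{Z(0)=i\}]$, $i\in\mathcal S_0$.

*Proof.* Fix a horizon $T$, and consider the expected cost incurred in state $j$,

$$\sum_{t=0}^{T}\mathsf E\big[V_t\,\mathbb I\{Z(t)=j\}\big].$$

These numbers are finite by (6), since $\mathsf E[V_0]<\infty$. Collect them into row vectors $\mathbf y_0$ and $\mathbf y_1$, for $j\in\mathcal S_0$ and $j\in\mathcal S_1$, respectively. By (6) and then (4),

$$\mathsf E\big[V_{t+1}\mathbb I\{Z(t+1)=j\}\big]\le\sum_{i\in\mathcal S}\mathsf E\big[V_t\,\mathbb I\{Z(t)=i\}\big]\,\sigma_i\,p_{i,j}. \tag{13}$$

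Sum over $0\le t<T$, add the cost at time $0$ to both sides, and extend the sum on the right to $t=T$. Since $Z(0)\in\mathcal S_0$, we obtain

$$\mathbf y_0\le\mathbf b+\alpha\,\mathbf y_0\mathbf P_{00}+\rho\,\mathbf y_1\mathbf P_{10}, \tag{14}$$

$$\mathbf y_1\le\alpha\,\mathbf y_0\mathbf P_{01}+\rho\,\mathbf y_1\mathbf P_{11}. \tag{15}$$

By (9), inequality (15) gives $\mathbf y_1\le\alpha\mathbf y_0\mathbf P_{01}\mathbf G$. Substituting this into (14) gives

$$\mathbf y_0\le\mathbf b+\mathbf y_0\mathbf M.$$

Since $\lambda_{\max}(\mathbf M)=\Omega<1$ by Lemma 2, a second use of (9) gives $\mathbf y_0\le\mathbf b(\mathbf I-\mathbf M)^{-1}$. Hence $\sum_{t=0}^T\mathsf E[V_t]=\mathbf y_0\mathbf 1+\mathbf y_1\mathbf 1$ is at most the right side of (12), which does not depend on $T$. Let $T\to\infty$ and use $\psi_1(|\mathbf x(t)|)\le V_t$. ∎

**Corollary 1** ([1, Theorem 1]). Under Assumptions 1–4, system (1) is stochastically stable if $\Omega'=(\alpha/\rho)\max_{i,j}r_{i,j}<1$.

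*Proof.* The rows of $\tilde{\mathbf P}$ sum to one (see Remark 1). By (11), those of $\mathbf M$ sum to at most $\Omega'$, so $\Omega\le\Omega'$. ∎

**Remark 1.** Assumption 3 and $\bar\gamma>0$ serve only to make $\boldsymbol\pi$ well defined. After $\Lambda_a+1$ consecutive slots with $\gamma(t)=0$, both lists are empty. While such slots continue, $\theta$ can move to any value. So every state leads to every possible value of $Z(0)$, and $\mathcal S$ is the single recurrent class used in [1]. The chain observed on $\mathcal S_0$, whose transition matrix is $\tilde{\mathbf P}$, is then irreducible, so $\boldsymbol\pi$ is unique and positive.

If the condition is written as $\lambda_{\max}(\mathbf M)<1$, Theorem 1 needs neither of these two hypotheses. Unlike [1, Lemma 5], the proof does not assume that $Z$ is in steady state.

**Remark 2.** The bound (12) is attained. Take the scalar plant $f(x,u)=\alpha x+u$ with $\kappa(x)=(\rho-\alpha)x$ and $V(x)=|x|$, so that (6) is an equality. If $\Omega<1$, the sums with $T=\infty$ are finite and satisfy (14) and (15) with equality. Solving these equations gives equality in (12).

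**Remark 3.** The substitution above is ordinary block elimination: $\mathbf I-\mathbf M$ is a Schur complement of $\mathbf I-\operatorname{diag}\{\sigma_i\}\mathbf P$. Such complements of nonnegative matrices are classical [9], and the scalar case is the one used in [8, Lemma 2].

### C. Numerical Example

By Lemma 2, the condition can be checked on an $S_0\times S_0$ matrix instead of an $S_0^2\times S_0^2$ one. Consider the four-state example of [1, Section III-C], with $S_0=2$, $\rho=0.8$ and

$$\mathbf P=\begin{bmatrix}0.10&0.10&0.10&0.70\\0.30&0.20&0.10&0.40\\0.60&0.20&0.10&0.10\\0.90&0.05&0.02&0.03\end{bmatrix}.$$

Formula (10) gives

$$\frac\rho\alpha\,\mathbf M\approx\begin{bmatrix}0.5454&0.1188\\0.5261&0.1883\end{bmatrix},\qquad\lambda_{\max}(\mathbf U)\approx0.674.$$

The resulting threshold for $\alpha$ is about $1.187$.

The arXiv version of [1] reports $\lambda_{\max}(\mathbf U)=0.3731$ for this example. That value is inconsistent with the definition of $\mathbf U$. By stationarity, row $(i,j)$ of (8) sums to $r_{i,j}$, so $\lambda_{\max}(\mathbf U)\ge\min_{i,j}r_{i,j}\approx0.651$. The printed matrix is reproduced by multiplying by $\pi_i$ in (8) instead of dividing. This does not affect the theorem.

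## IV. Stability under Process Noise

Now let

$$\mathbf x(t+1)=f(\mathbf x(t),\mathbf u(t),\mathbf w(t)), \tag{16}$$

where the noise is independent of $\mathbf x(0)$, the network states and the transmission outcomes. The prediction (2) and Assumptions 1 and 2 refer to $f(\cdot,\cdot,\mathbf 0)$. We require $\sup_t\mathsf E[|\mathbf w(t)|]<\infty$. In [1] the noise is white, and finiteness of this moment is used in its Appendix B. We do not need whiteness.

**Assumption 5.** There are positive constants $\beta_x,\beta_u,\beta_w,\beta_V,\beta_\kappa,\eta$ such that $V$ is $\beta_V$-Lipschitz, $\kappa$ is $\beta_\kappa$-Lipschitz and, for all arguments,

$$\begin{aligned}
|f(\mathbf x,\mathbf u,\mathbf w)-f(\mathbf z,\mathbf v,\mathbf 0)|&\le\beta_x|\mathbf x-\mathbf z|+\beta_u|\mathbf u-\mathbf v|+\beta_w|\mathbf w|,\\
V(f(\mathbf x,\kappa(\mathbf x),\mathbf w))&\le\rho V(\mathbf x)+\eta|\mathbf w|,\\
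V(f(\mathbf x,\mathbf 0,\mathbf w))&\le\alpha V(\mathbf x)+\eta|\mathbf w|.
\end{aligned}$$

**Theorem 2** ([1, Theorem 3]). Let Assumptions 1–5 hold, let the noise be as above, and let $\Omega<1$. Then system (16) satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^T\mathsf E[\psi_1(|\mathbf x(t)|)]<\infty.$$

*Proof.* The proof is given in the Appendix. ∎

**Remark 4.** The proof in [1] imports estimates from [3] for the noise accumulated over a cycle. Here a one-slot estimate is enough, because the noise only adds a term proportional to $T$ to (14) and (15). Controlling the prediction error through Lipschitz constants follows [3].

## V. Conclusions

We have proved the three stability theorems of [1], under the hypotheses used there, from one pair of linear inequalities for the expected cost per Markov state. The argument needs no random cycles, time reversal or steady-state assumption. It also expresses $\Omega$ as the spectral radius of the smaller matrix $\mathbf M$. In the noise-free case it gives a cost bound that a scalar linear plant attains.

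## Appendix: Proof of Theorem 2

Set $\mathbf w(k)=\mathbf 0$ for $k<0$. Suppose that $\lambda_a(t)>0$. The first assertion of Lemma 1 concerns only the buffers, so it still holds. The plant and the prediction made at $\tau$ thus receive the same inputs in slots $\tau,\dots,t$.

The error $e(k)=|\mathbf x(k)-\hat{\mathbf x}(k|\tau)|$ therefore satisfies $e(\tau)=0$ and $e(k+1)\le\beta_xe(k)+\beta_w|\mathbf w(k)|$ for $\tau\le k<t$. Since $t-\tau<\bar N$,

$$e(t)\le\bar e(t):=\beta_w\sum_{m=1}^{\bar N-1}\beta_x^{m-1}|\mathbf w(t-m)|.$$

Hence $|\mathbf u(t)-\kappa(\mathbf x(t))|\le\beta_\kappa\bar e(t)$. Comparing $\mathbf x(t+1)$ with $f(\mathbf x(t),\kappa(\mathbf x(t)),\mathbf 0)$ gives

$$V_{t+1}\le\rho V_t+\beta_V\big(\beta_u\beta_\kappa\bar e(t)+\beta_w|\mathbf w(t)|\big).$$

If $\lambda_a(t)=0$, then $V_{t+1}\le\alpha V_t+\eta|\mathbf w(t)|$. In both cases,

$$V_{t+1}\le\sigma_{Z(t)}V_t+d(t),\qquad d(t):=\beta_V\beta_u\beta_\kappa\bar e(t)+(\beta_V\beta_w+\eta)|\mathbf w(t)|.$$

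The moment bound gives $\delta:=\sup_t\mathsf E[d(t)]<\infty$, so every $\mathsf E[V_t]$ is finite.

Include the noise process in $\mathcal F_t$. By independence, (4) remains true. Thus (13) holds with $\delta$ added on the right, and (14) and (15) hold with $T\delta\mathbf 1^\top$ added on the right. The same two uses of (9) give

$$\begin{aligned}
\mathbf y_1&\le(\alpha\mathbf y_0\mathbf P_{01}+T\delta\mathbf 1^\top)\,\mathbf G,\\
\mathbf y_0&\le\big(\mathbf b+T\delta(\mathbf 1^\top+\rho\mathbf 1^\top\mathbf G\mathbf P_{10})\big)(\mathbf I-\mathbf M)^{-1}.
\end{aligned}$$

Therefore $\sum_{t=0}^T\mathsf E[V_t]=\mathbf y_0\mathbf 1+\mathbf y_1\mathbf 1\le c_0+c_1T$, with finite constants $c_0,c_1$ independent of $T$. Divide by $T$ and use $\psi_1(|\mathbf x(t)|)\le V_t$. ∎

## References

Numbered results of [1], [7] and [8] are cited from their arXiv versions.

[1] W. Liu, D. E. Quevedo, Y. Li, and B. Vucetic, "Anytime control under practical communication models," *IEEE Trans. Autom. Control*, vol. 67, pp. 5400–5407, 2022. arXiv:2012.00962.

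[2] D. E. Quevedo and V. Gupta, "Sequence-based anytime control," *IEEE Trans. Autom. Control*, vol. 58, no. 2, pp. 377–390, 2013.

[3] D. E. Quevedo, W.-J. Ma, and V. Gupta, "Anytime control using input sequences with Markovian processor availability," *IEEE Trans. Autom. Control*, vol. 60, no. 2, pp. 515–521, 2015.

[4] D. E. Quevedo, V. Gupta, W.-J. Ma, and S. Yüksel, "Stochastic stability of event-triggered anytime control," *IEEE Trans. Autom. Control*, vol. 59, no. 12, pp. 3373–3379, 2014.

[5] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[6] S. Zhu, Q.-L. Han, and C. Zhang, "$l_1$-gain performance analysis and positive filter design for positive discrete-time Markov jump linear systems: A linear programming approach," *Automatica*, vol. 50, pp. 2098–2107, 2014.

[7] M. Ogura and C. F. Martin, "Stability analysis of positive semi-Markovian jump linear systems with state resets," *SIAM J. Control Optim.*, vol. 52, pp. 1809–1831, 2014. arXiv:1309.2720.

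[8] T. V. Dang, K. V. Ling, and D. E. Quevedo, "Stability analysis of event-triggered anytime control with multiple control laws," *IEEE Trans. Autom. Control*, vol. 64, no. 1, pp. 420–426, 2019. arXiv:1804.07876.

[9] C. D. Meyer, "Uncoupling the Perron eigenvector problem," *Linear Algebra Appl.*, vol. 114/115, pp. 69–94, 1989.
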